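# Consensus on Compact Lie Groups Beyond the Convexity Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for the Riemannian center of mass (RCM) are usually analyzed for data inside a convex ball. We study the cost of dropping this assumption on a fixed compact connected Lie group with a bi-invariant metric. The task of $N$ agents is to agree on a point whose mean squared distance to the data is within $\epsilon$ of the global minimum. The cost is the number of bits per link, in the worst case over data and connected graphs. We prove that the convexity radius $r^*$ is a sharp threshold. For data in a ball of fixed radius $r<r^*$, $O(\log^2(N/\epsilon))$ bits suffice. For each $r>r^*$, every randomized protocol needs $\Omega(\epsilon^{-1/2})$ bits once $N\ge\epsilon^{-3}$. For arbitrary data on $SO(n)$, with $n\ge3$ fixed and the standard metric, the cost is $\min\{N,\epsilon^{-(2-3/n)}\}$ up to logarithmic factors. It is attained by a protocol that averages selected group representations and corrects the result with a random sample. We also determine the exponent for $U(n)$ with the standard metric, for the circle and for the unit quaternions.

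**Index Terms:** *Consensus on Lie Groups, Riemannian Center of Mass, Rotation Averaging, Communication Complexity*

## I. Introduction

Networks of cameras, satellites and robots often have to fuse orientations rather than vectors. The natural fused value is the Riemannian center of mass (RCM), a global minimizer of the mean squared geodesic distance to the data.

The early protocols for RCM consensus call a consensus subroutine at every step [2], [3]. Kraisler, Talebi and Mesbahi [1] removed the subroutine on Lie groups by tracking the gradient in the Lie algebra. They identified the limit points of their protocol and proved convergence in Euclidean space. Rates on curved spaces have since been obtained [4]. In particular, Sahinoglu, Cai and Shahrampour [5] proved linear convergence of a tracking method for strongly geodesically convex costs, with iterates confined to a convex ball.

These guarantees are local. In [1], for instance, the data must lie in a ball smaller than the convexity radius $r^*$, which on $SO(3)$ is a rotation by $90^\circ$. Global protocols that average in an ambient vector space [6] compute a different mean. This raises two questions: 1) is $r^*$ a limitation of the analysis or of the problem, and 2) what, and how much, must the agents exchange when the data are arbitrary?

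In this paper, we answer the first question on every compact connected Lie group with a bi-invariant metric, and the second on the rotation and unitary groups. The table gives the worst-case number of bits per link for accuracy $\epsilon$ in the cost. The group and the data radius $r$ are fixed, and $\tilde\Theta$ hides powers of $\log(N/\epsilon)$.

| Group | Data | Bits per link |
|---|---|---|
| any | $r<r^*$ | $O(\log^2(N/\epsilon))$ |
| any | $r>r^*$, $N\ge\epsilon^{-3}$ | $\Omega(\epsilon^{-1/2})$ |
| circle | $r>r^*$, $N\ge\epsilon^{-3}$ | $\tilde\Theta(\epsilon^{-1/2})$ |
| unit quaternions | $r>r^*$, $N\ge\epsilon^{-3}$ | $\tilde\Theta(\epsilon^{-3/4})$ |
| $SO(n)$, $n\ge3$, Frobenius metric | arbitrary | $\tilde\Theta(\min\{N,\epsilon^{-(2-3/n)}\})$ |
| $U(n)$, $n\ge2$, Frobenius metric | arbitrary | $\tilde\Theta(\min\{N,\epsilon^{-(2-3/(n+1))}\})$ |

The first row follows from classical geometry and is included for contrast. The lower bounds allow interaction, randomization and unlimited local computation. We also bound from below the state dimension of continuous-time protocols whose approximate rest points are all correct.

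Communication bounds for optimization go back to [7]; see [8] for quadratic costs and for general nonconvex ones. In our problem the local costs cannot be chosen freely, since each agent holds just one point. The closest work is that of Li, Lin and Woodruff [9], which builds on zonoid approximation [10], [11]. They show that storing $x\mapsto\sum_i|\langle z_i,x\rangle|$ on $\mathbb R^d$ to relative accuracy $\epsilon$ takes about $\epsilon^{-2(d-1)/(d+2)}$ bits. For $d=4$, this kernel has the same type of ridge as the squared distance on $SO(3)$, and the exponents agree. Our use of harmonic analysis, and of exact moments combined with sampling, follows that line of work. However, our lower bounds concern interactive protocols that only have to find a minimizer. Moreover, for $n\ge4$ our exponent is smaller than their formula would predict from $\dim SO(n)$.

In §II, we state the problem and collect background. We derive the protocol in §III, prove the main results in §IV, and conclude in §V.

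## II. Problem Statement and Background

Let $\mathcal G$ be a compact connected Lie group of positive dimension, with identity $e$, Lie algebra $\mathfrak g$ and bi-invariant distance $\mathrm d$. For a finite signed measure $\mu$, put
$$f(g)=\mathrm d(e,g)^2,\qquad F_\mu(x)=\int f(z^{-1}x)\,d\mu(z).$$
For a probability measure, let $F_\mu^*=\min F_\mu$ and $E_\mu=F_\mu-F_\mu^*$. An RCM is a zero of $E_\mu$, and an *$\epsilon$-RCM* is a point where $E_\mu\le\epsilon$. We identify a list of points $\mathbf z$ with its empirical probability measure.

Agent $i$ of a connected graph $G$ holds $z_i\in\mathcal G$. Throughout, the number $N$ of agents is even and $0<\epsilon\le1/2$. The agents know $G$, $r$ and $\epsilon$, and may share random bits. They exchange binary messages asynchronously, so silence carries no information.

A protocol is *correct* if, whenever the data lie in some closed ball of radius $r$, all agents output the same $\epsilon$-RCM of $\mathbf z$ with probability at least $0.9$. Its *cost* is the largest number of bits that any link may carry. Let $\mathsf B_r(N,\epsilon)$ be the least cost of a correct protocol, maximized over $G$. The value $r=\infty$ stands for arbitrary data.

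Our upper bounds hold on every connected graph. Our lower bounds hold on every *bridged* graph, meaning one with a link whose removal leaves two components of $N/2$ agents each. A path is one example, and two stars joined at their centers is another. The constants $C,c>0$ may change from line to line and depend only on $\mathcal G$, its metric and $r$.

### A. Lie Groups

We refer to [13] for Lie theory. The map $\mathrm{Exp}:\mathfrak g\to\mathcal G$ is 1-Lipschitz, because $\mathrm{ad}_X$ is skew-symmetric. Hence, for every $X$ with $\mathrm{Exp}X=g$,
$$f(g\,\mathrm{Exp}Y)=\mathrm d(\mathrm{Exp}(-X),\mathrm{Exp}Y)^2\le|X+Y|^2. \tag{1}$$
Taking a shortest $X$ and adding (1) for $Y$ and $-Y$ gives, for any RCM $\bar z$,
$$E_\mu(x)\le2\,\mathrm d(x,\bar z)^2. \tag{2}$$
Thus our lower bounds also apply to protocols that approximate an RCM in distance.

For probability measures, $F_\mu$ is $C$-Lipschitz. Nets of mesh $\eta$ in $\mathcal G$ are always chosen with at most $C\eta^{-\dim\mathcal G}$ points. If $\mathfrak t$ is the Lie algebra of a maximal torus and $\Lambda=\ker\mathrm{Exp}|_{\mathfrak t}$, then
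$$\mathrm d(e,\mathrm{Exp}X)=\operatorname{dist}(X,\Lambda)\qquad(X\in\mathfrak t). \tag{3}$$

The convexity radius is $r^*=\frac12\min\{\mathrm{inj}(\mathcal G),\pi/\sqrt{\sec_{\max}}\}$, where $\sec_{\max}$ is the largest sectional curvature. A closed ball of radius $r<r^*$ is convex. Every probability measure supported in it has a unique RCM, which lies in the ball [12, Thm. 2.1].

### B. Communication and Discrepancy

We use two published results.

**Fact 1** (Gap problem [14], with shared randomness handled by [15]). *Let $b\ge2$. Alice holds $u\in\{0,\dots,b\}^M$ and Bob holds $v\in\{0,\dots,b\}^M$. Distinguishing $\|u-v\|_\infty\le1$ from $\|u-v\|_\infty=b$ with error probability at most $1/3$ requires $cM/b^2-C\log(Mb)$ bits.*

**Fact 2** (Banaszczyk's theorem [16], applied to an intersection of slabs). *For Euclidean vectors $v_i$ of norm at most one and a finite set $\mathcal Y$ of vectors, there are signs $\varsigma_i=\pm1$ such that $|\langle y,\sum_i\varsigma_iv_i\rangle|\le C|y|\sqrt{\log(2|\mathcal Y|)}$ for all $y\in\mathcal Y$.*

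Fact 1 enters through the following *simulation*. Let $\epsilon\le\eta\le1/2$, and let Alice and Bob hold probability measures $\mu$ and $\mu'$. Suppose each player can choose $N/2$ points whose function $F$ is uniformly within $\eta$ of that of their measure, with all $N$ points in a ball of radius $r$.

Given a correct protocol of cost $B$ on a bridged graph, each player simulates one side. Bob then sends the mean cost of his points at the output, to accuracy $\eta$. With $O(B+\log(1/\eta))$ bits, Alice obtains $F^*_{(\mu+\mu')/2}$ within $3\eta$, with probability at least $0.9$.

## III. The Algorithm and its Derivation

In this section, $\mathcal G$ is $SO(n)$ with $n\ge3$ or $U(n)$ with $n\ge2$, and $|X|^2=\operatorname{tr}X^*X$. Put
$$p=\begin{cases}n-2&\text{for }SO(n),\\ n-1&\text{for }U(n),\end{cases}\qquad\alpha=\frac{2p+1}{p+2}=2-\frac3{p+2}.$$

### A. Harmonic Reformulation

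If $g$ has eigenvalues $e^{i\theta_1},\dots,e^{i\theta_n}$ with $|\theta_j|\le\pi$, then (3) gives $f(g)=\sum_j\theta_j^2$. The Fourier series of $\theta^2$ yields
$$f(g)=\frac{n\pi^2}3+\sum_{k\ne0}\frac{2(-1)^k}{k^2}\operatorname{tr}g^k. \tag{4}$$
For an integer $K\ge2$, write $f=P_K+R_K$, where $P_K$ keeps the constant and the terms with $|k|\le K$. Denote the irreducible unitary representations by $\Pi_\lambda$, their characters by $\chi_\lambda$ and their dimensions by $d_\lambda$. Haar measure $dz$ has mass one. The proofs of all lemmas are deferred to §IV-D.

**Lemma 1.** *(a) We have $P_K=\sum_{\lambda\in\Sigma_K}a_\lambda\chi_\lambda$, with real $a_\lambda$ and a finite set $\Sigma_K$ satisfying*
$$\sum_{\lambda\in\Sigma_K}d_\lambda^2\le CK^{2p+1},\qquad\sum_{\lambda\in\Sigma_K}|a_\lambda|d_\lambda\le CK^{p-1}\log K.$$
*(b) Let $\chi_l$ be the character with highest weight $(l,0,\dots,0)$. For large $l$, its dimension is $d_l\asymp l^p$, the number $\langle f,\chi_l\rangle$ is real with modulus $\asymp l^{-2}$, and $\chi_l/d_l$ is $Cl$-Lipschitz.*

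### B. Our Algorithm

**Algorithm 1.** *Fix $K$, a net $\mathcal X$ of mesh $K^{-p-3}$, and $m=\lceil K^{2p+1}\log(20|\mathcal X|)\rceil$.*

1. *Compute the network averages $W_\lambda=\frac1N\sum_i\Pi_\lambda(z_i)$ for $\lambda\in\Sigma_K$.*
2. *Draw $y_1,\dots,y_m$ independently and uniformly from the data.*
3. *Output a minimizer over $\mathcal X$ of*
$$\hat F(x)=\operatorname{Re}\sum_{\lambda\in\Sigma_K}a_\lambda\operatorname{tr}\big(W_\lambda^*\Pi_\lambda(x)\big)+\frac1m\sum_{j=1}^mR_K(y_j^{-1}x). \tag{5}$$

Steps 1 and 2 take one pass toward the root of a spanning tree. Each agent forwards the sums of the rounded matrices in its subtree. For each $j$, it also forwards either its own rounded point or the $j$th sample of one of its children, with probabilities proportional to $1$ and to the sizes of the children's subtrees. The root performs Step 3 and broadcasts the result.

### C. Derivation of our Algorithm

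The first term of (5) is exactly the network average of $P_K(z_i^{-1}x)$, so only the remainder is sampled. The remainder is concentrated near the cut locus, which is the zero set of $\operatorname{gap}(g)=\pi-\max_j|\theta_j|$.

The sampling variance at $x$ is therefore large only if many data points lie near the cut locus of $x$. The next lemma shows that such an $x$ is far from optimal, so an inaccurate estimate there is harmless. It is a quantitative form of the principle that the cut locus of a mean carries no mass [17], [18].

**Lemma 2.** *For every probability measure $\mu$, every $x\in\mathcal G$ and every $t>0$,*
$$\mu\{z:\operatorname{gap}(z^{-1}x)\le t\}\le Ct+E_\mu(x)/t. \tag{6}$$
*Moreover, $|R_K|\le C/K$ and*
$$\int R_K(z^{-1}x)^2\,d\mu(z)\le C\big(K^{-3}+K^{-1}E_\mu(x)\big). \tag{7}$$

**Remark 1.** On $SO(3)$, Step 1 averages the Wigner matrices of degree at most $K\asymp\epsilon^{-1/3}$. Truncating at $K=1$ and omitting the sample gives the chordal mean of [6].

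**Remark 2.** The tree is used to count bits. Step 1 can also be run as a linear Laplacian flow, and Step 2 as minimum consensus on independent random tags.

## IV. Main Results

We first show that Algorithm 1 is optimal up to logarithmic factors. We then locate the threshold on a general compact group.

### A. Arbitrary Data on $SO(n)$ and $U(n)$

**Proposition 1** (Correctness). *For all data, the output $\hat x$ of Algorithm 1 satisfies $E_{\mathbf z}(\hat x)\le CK^{-p-2}$ with probability at least $0.9$. The cost is at most $CK^{2p+1}\log K\log(NK)$.*

*Proof.* Ignore rounding at first, so that $\hat F(x)$ is unbiased. By Bernstein's inequality, Lemma 2 and a union bound, with probability at least $0.9$ every $x\in\mathcal X$ satisfies
$$
\begin{aligned}
|\hat F(x)-F_{\mathbf z}(x)|&\le C\sqrt{\frac{K^{-3}+K^{-1}E_{\mathbf z}(x)}{K^{2p+1}}}+CK^{-2p-2}\\
&\le\tfrac12E_{\mathbf z}(x)+CK^{-p-2}.
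\end{aligned}\tag{8}
$$
Now round the samples to $\mathcal X$ and the matrix entries to multiples of $K^{-C}$. Since $R_K$ is $C\log K$-Lipschitz, this changes $\hat F$ by $O(K^{-p-2})$. Hence the final bound in (8) persists.

Let $x_0\in\mathcal X$ be nearest to an RCM. From $\hat F(\hat x)\le\hat F(x_0)$ and (8),
$$\tfrac12E_{\mathbf z}(\hat x)\le\tfrac32E_{\mathbf z}(x_0)+CK^{-p-2}\le CK^{-p-2}.$$
By Lemma 1(a), each link carries $O(K^{2p+1})$ integers of $O(\log(NK))$ bits, together with $m+1$ points of $\mathcal X$. ∎

**Theorem 1** (Cost of the global RCM). *Let $\mathcal G$ and $\alpha$ be as in §III, and put $Q=\min\{N,\epsilon^{-\alpha}\}$. If $Q\ge C$, then*
$$\frac{cQ}{\log^6Q}\le\mathsf B_\infty(N,\epsilon)\le CQ\log^2(N/\epsilon).$$

*Proof.* For the upper bound, either forward all rounded data to the root, or apply Proposition 1 with $K=\lceil C\epsilon^{-1/(p+2)}\rceil$.

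For the lower bound, we encode the gap problem in perturbations of Haar measure. The following lemma converts these measures into data.

**Lemma 3.** *Let $K$ be large and let $N'\ge K^{2p+1}\log^4K$ be an integer. If a probability measure satisfies $\max E_\mu\le K^{-2}/2$, then there is a list $\mathbf y$ of $N'$ points with*
$$\|F_{\mathbf y}-F_\mu\|_\infty\le CK^{-p-2}\log^{-3/2}K.$$

Let $K$ be the largest integer with $2K^{2p+1}\log^4K\le Q$. For $K<l\le2K$, put $c_l=\langle f,\chi_l\rangle/d_l$. By Lemma 1(b),
$$D:=\sum_ld_l^2\asymp K^{2p+1},\qquad\sigma:=\min_l|c_l|\asymp K^{-p-2}.$$
Define
$$\phi=\frac1D\sum_ld_l\operatorname{Re}\chi_l,\qquad\psi=\frac1D\sum_l\frac\sigma{c_l}d_l\operatorname{Re}\chi_l.$$
Both functions are bounded by one and are $CK$-Lipschitz. By Schur orthogonality, both have mean zero and mean square at most $1/D$, and $F_{\psi\,dz}=\sigma\phi$. Also, $\phi(e)=1$.

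Let $M=\lfloor D/100\rfloor$, and let $g_1,\dots,g_M$ be independent Haar points shared by the players. For $t\in\mathbb R^M$, put
$$\phi_t(x)=\sum_jt_j\phi(g_j^{-1}x),\qquad\psi_t(x)=\sum_jt_j\psi(g_j^{-1}x).$$
At a fixed $x$, the summands are independent, centered and bounded by $\|t\|_\infty$. Their total variance is at most $\|t\|_\infty^2/100$. Apply Bernstein's inequality on a net of mesh $1/(KM)$. For a suitable $\ell=\lceil C\log K\rceil$ and each fixed $t$, we obtain
$$\|\phi_t\|_\infty,\ \|\psi_t\|_\infty\le\ell\|t\|_\infty \tag{9}$$
with probability at least $0.99$.

Take an instance $(u,v)$ of the gap problem with $b=4\ell$. With probability at least $0.97$, (9) holds for $u$, $v$ and $u-v$. There are two cases.

- If $\|u-v\|_\infty\le1$, then (9) gives $\|\phi_{u-v}\|_\infty\le\ell$.
- If $|u_j-v_j|=b$ for some $j$, condition on $g_j$ and apply Chebyshev's inequality to the other terms of $\phi_{u-v}(g_j)$. With probability at least $0.96$, we get $\|\phi_{u-v}\|_\infty\ge b/2=2\ell$.

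Alice and Bob form the probability measures
$$\Big(1\pm\frac{\psi_u}{b\ell}\Big)dz,\qquad\Big(1\mp\frac{\psi_v}{b\ell}\Big)dz,$$
once for each choice of sign. A player for whom (9) fails uses arbitrary data instead. With $\bar f=\int f\,dz$, the average of the two measures has cost function $\bar f\pm\sigma\phi_{u-v}/(2b\ell)$. The smaller of the two minima is therefore at least $\bar f-\sigma/(2b)$ in the first case, and at most $\bar f-\sigma/b$ in the second.

Set $\eta=\sigma/(20b)\asymp K^{-p-2}/\log K$. Each player's measure has $|F-\bar f|\le\sigma\le CK^{-3}$. For large $K$, Lemma 3 thus supplies $N/2$ points with error at most $\eta$. Since $\alpha<2$, we also have
$$\epsilon\le Q^{-1/\alpha}\le K^{-p-2}\log^{-2}K\le\eta.$$

Two runs of the simulation estimate both minima within $3\eta<\sigma/(4b)$. This solves the gap problem with error probability at most $0.03+0.04+0.2<1/3$. By Fact 1, the cost is at least $cM/b^2-C\log K\ge cQ/\log^6Q$. ∎

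### B. The Convexity Radius is the Threshold

**Theorem 2** (Threshold). *Let $\mathcal G$ be any compact connected Lie group of positive dimension with a bi-invariant metric.*

*(a) If $r<r^*$, then $\mathsf B_r(N,\epsilon)\le C\log^2(N/\epsilon)$.*

*(b) If $r>r^*$, $\epsilon\le c$ and $N\ge\epsilon^{-3}$, then $\mathsf B_r(N,\epsilon)\ge c\,\epsilon^{-1/2}$. On $SU(2)$, the bound improves to $c\,\epsilon^{-3/4}$.*

*Proof.* Scale the metric so that a shortest nonzero vector of $\Lambda$ is $2\pi\xi$ with $|\xi|=1$. This affects only constants. By (3), the injectivity radius is $\pi$.

For each root $\beta$, the coroot $\beta^\vee=2\beta/|\beta|^2$ satisfies $2\pi\beta^\vee\in\Lambda$, so $|\beta|\le2$. The sectional curvatures, which equal $\frac14|[X,Y]|^2$ for orthonormal $X,Y$, are then at most one. Hence $r^*=\pi/2$.

*Part (a).* Let $\mu$ be supported in the closed ball of radius $r$ about $y$, and let $\bar z$ be its RCM. We first bound the Hessian by a classical comparison argument (cf. [12], [20]).

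The function $w=\cos\mathrm d(y,\cdot)$ satisfies $w''+w\le0$ along unit-speed geodesics in the ball. For $z$ in the ball and $\theta=\mathrm d(\bar z,z)\le2r<\pi$, Sturm comparison gives
$$\cos r\le\frac\theta{\sin\theta}w(z)\le w(\bar z)\,\theta\cot\theta+\langle\nabla w(\bar z),\log_{\bar z}z\rangle.$$
The last term integrates to zero because $\nabla F_\mu(\bar z)=0$. Since $0<w(\bar z)\le1$, Hessian comparison yields
$$\operatorname{Hess}F_\mu(\bar z)\ge2\int\theta\cot\theta\,d\mu\ge2\cos r.$$

The third derivatives of $F_\mu$ are uniformly bounded near $\bar z$, because $2r<\pi$. So $E_\mu\ge c\,\mathrm d(\cdot,\bar z)^2$ within a fixed distance of $\bar z$. Farther away, $E_\mu\ge c$ by uniqueness of the RCM and weak compactness of the probability measures on the ball. Together with (2), this gives $E_\mu\asymp\mathrm d(\cdot,\bar z)^2$ on all of $\mathcal G$.

Suppose the agents know a ball of radius $t$ containing $\bar z$. For a small constant $\gamma$, they evaluate $F_{\mathbf z}$ to accuracy $\gamma^2t^2$ on a $\gamma t$-net of that ball, by summing along a tree. The net has $O(1)$ points, and its best point is within $t/2$ of $\bar z$. Starting from $t=\operatorname{diam}\mathcal G$, they need $O(\log(1/\epsilon))$ such stages, each costing $O(\log(N/\epsilon))$ bits.

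*Part (b), Step 1: a sphere inside the group.* Every root has $\beta(\xi)\in\mathbb Z$, and
$$|\xi-\beta^\vee|^2=1-|\beta^\vee|^2(\beta(\xi)-1).$$
By minimality of $\xi$, the inequality $\beta(\xi)\ge2$ forces $\beta^\vee=\xi$.

If such a root exists, let $H$ be its three-dimensional root subgroup. It is isomorphic to $SU(2)$, since $\mathrm{Exp}(\pi\xi)\ne e$. Otherwise, let $H=\mathrm{Exp}(\mathbb R\xi)$.

In both cases, $H$ is a totally geodesic unit sphere of dimension $q\in\{1,3\}$. Its distances agree with those of $\mathcal G$, because geodesics of length at most $\pi$ are minimizing. The antipode of $e$ in $H$ is $o=\mathrm{Exp}(\pi\xi)$. Let $\mathfrak h$ be the Lie algebra of $H$.

**Lemma 4.** *For all $h\in H$ and all $Y\perp\mathfrak h$ with $|Y|\le c$, we have $f(h\,\mathrm{Exp}Y)\ge f(h)-C|Y|^2$.*

*Step 2: confining the minimizers to $H$.* Let $\nu_t$ be the uniform probability measure on $\{h\in H:\mathrm d(e,h)=t\}$. Since $r>\pi/2$, we can fix $\theta_0\in(0,\pi/2)$ with $\pi-\theta_0<r$. Put $\nu=\nu_{\theta_0}$.

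For $h$ in the support of $\nu$, the unique midpoint of $h$ and $h^{-1}$ is $e$. Hence $e$ is the unique minimizer of $F_\nu$ on $\mathcal G$. Near $e$, the Hessian of $F_\nu$ is positive definite, and its gradient at points of $H$ is tangent to $H$. For a small fixed $t_0<\pi/2-\theta_0$, it follows that
$$F_\nu(h\,\mathrm{Exp}Y)\ge F_\nu(h)+c|Y|^2$$
whenever $h\in H$, $\mathrm d(e,h)\le t_0$, $Y\perp\mathfrak h$ and $|Y|\le t_0$. The points $h\,\mathrm{Exp}Y$ of this form fill a neighborhood of $e$.

Let $\mu=(1-\kappa)\nu+\kappa\mu'$, where $\mu'$ is any probability measure on $H$. If $\kappa$ is below a fixed constant, all minimizers of $F_\mu$ lie in that neighborhood, and Lemma 4 forces $Y=0$. Thus
$$F_\mu^*=\min\{F_\mu(h):h\in H,\ \mathrm d(e,h)\le t_0\}. \tag{10}$$

*Step 3: a flat minimum.* Let $dh$ be normalized Haar measure on $H$, and let $\Delta$ be the Laplacian of $H$. As distributions relative to $dh$,
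$$-\tfrac12\Delta f=\delta_o-1\quad(q=1),\qquad\tfrac18\Delta^2f=\delta_o-1\quad(q=3). \tag{11}$$
The first identity is immediate. For the second, write $\theta=\mathrm d(e,\cdot)$. Then $\Delta f=k(\theta):=2+4\theta\cot\theta$, and $\Delta k=-8$ away from $o$. At $o$, the function $k$ has the Newtonian singularity $-4\pi/(\pi-\theta)$, which contributes the mass $16\pi^2/\operatorname{vol}(H)=8$.

For a small fixed $t_1<t_0$, let $\mathcal D$ be the cap of radius $t_1$ about $o$ in $H$. Put
$$\mu_0=dh|_{\mathcal D}+\gamma\,\nu_{\pi-t_1}+(1-\kappa)\nu,\qquad\kappa=\gamma+\int_{\mathcal D}dh.$$
We choose $0\le\gamma=O(t_1)$ so that, on $H$,
$$F_{\mu_0}=F_{\mu_0}(e)\ \text{ for }\theta\le t_1,\qquad F_{\mu_0}\ge F_{\mu_0}(e)\ \text{ for }\theta\le t_0. \tag{12}$$

For $q=1$, take $\gamma=0$. By (11), the even function $F_{\mu_0}$ has distributional second derivative $2\cdot\mathbf 1_{\{\theta>t_1\}}$ on $\{\theta<t_0\}$. This gives (12).

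For $q=3$, the radial function $w=\Delta F_{\mu_0}=\int k(\mathrm d(\cdot,z))\,d\mu_0(z)$ is continuous, because Newtonian potentials of bounded volume and surface densities are continuous. We have
$$k(\theta_0)>0,\qquad k(\pi-t_1)\sim-4\pi/t_1,\qquad\int_{\mathcal D}k\,dh=O(t_1^2).$$
Therefore $w(e)=0$ for some positive $\gamma\asymp t_1$.

By (11), $w$ is harmonic on $\{\theta<t_1\}$. Being radial, it vanishes there. It is superharmonic on $\{t_1<\theta<t_0\}$. At $\theta=t_0$, it tends to $\Delta F_\nu>0$ as $t_1\to0$. For small $t_1$, the minimum principle gives $w\ge0$ on $\{\theta\le t_0\}$. So the radial function $F_{\mu_0}$ is harmonic on the inner ball and subharmonic on the outer one, which proves (12).

We fix $t_1$ small enough for (10) to apply as well.

*Step 4: encoding the gap problem.* For small $s$, pack $M\ge cs^{-q}$ disjoint balls of radius $s$ into $\{h\in H:\theta<t_1\}$. Rescale a fixed smooth, odd, compactly supported function in normal coordinates on the $j$th ball. This gives a function $\phi_j$ supported there, with mean zero, maximum $\tau$ and minimum $-\tau$. Put
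$$\psi_j(h)=-\tfrac12(\Delta\phi_j)(oh)\quad(q=1),\qquad\psi_j(h)=\tfrac18(\Delta^2\phi_j)(oh)\quad(q=3).$$
The $\psi_j$ have mean zero and disjoint supports in $\mathcal D$. With $\tau=cs^{q+1}$, they satisfy $|\psi_j|\le1/2$. By (11), $F_{\psi_jdh}=\phi_j$ on $H$.

For $u\in\{0,1,2\}^M$, define
$$\mu_u^\pm=\mu_0\pm\sum_ju_j\psi_j\,dh.$$
These are probability measures supported in the ball of radius $r$ about $o$. By (10) and (12),
$$F^*_{(\mu_u^++\mu_v^-)/2}=F_{\mu_0}(e)-\frac\tau2\|u-v\|_\infty. \tag{13}$$

Choose $s$ so that $\tau=40\epsilon$. Then $M\ge c\epsilon^{-q/(q+1)}$. Since $N\ge\epsilon^{-3}$ and $\epsilon$ is small, Hoeffding's inequality on a net provides, for each $\mu_u^\pm$, a list of $N/2$ points in its support with uniform error at most $\epsilon$.

By (13), the simulation solves the gap problem with $b=2$. Fact 1 bounds the cost below by $c\epsilon^{-q/(q+1)}$. This is at least $c\epsilon^{-1/2}$, and $q=3$ when $\mathcal G=SU(2)$. ∎

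### C. Sharpness and Rest Points

Theorem 2(b) is sharp on the circle and on the unit quaternions. The proof uses adaptive piecewise polynomial approximation in the manner of [21].

**Proposition 2.** *Let $\mathcal G=S^q$ with $q\in\{1,3\}$. Then $\mathsf B_\infty(N,\epsilon)\le C\epsilon^{-q/(q+1)}\log^2(N/\epsilon)$.*

*Proof.* We may assume that $\epsilon$ is small. Put $M=\epsilon^{-q/(q+1)}$. Start from the $O(M)$ half-open dyadic cubes in $\mathbb R^{q+1}$ of side $s_0\asymp M^{-1/q}$ that meet the sphere.

Repeatedly split every cube that has side greater than $\epsilon$ and holds more than $N/M$ data points, discarding subcubes that miss the sphere. There are $O(\log(1/\epsilon))$ levels, with at most $M$ splits on each. The agents find this partition by counting along a tree. In each final cube, they then sum all monomials of degree at most four in the data, rounded to precision $\epsilon^C$. The cost is as stated.

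Fix $x\in S^q$. Near the sphere, the function $z\mapsto\mathrm d(x,z/|z|)^2$ is Lipschitz. Its fifth derivatives are $O(t^{-4})$ at distance $t$ from the ray through $-x$. On a cube of side $s$ at distance $t$ from $-x$, a constant or a quartic Taylor polynomial therefore approximates it within $Cs(1+t/s)^{-4}$.

Only $O(2^{jq})$ cubes of side $s$ meet the sphere within distance $2^js$ of $-x$, and $q<4$. Hence the final cubes of side $s$ holding at most $N/M$ points contribute an error $O(s/M)$ to $F_{\mathbf z}(x)$. Summing over $s$ gives $O(s_0/M)=O(\epsilon)$. The remaining cubes have side at most $\epsilon$ and contribute $O(\epsilon)$ in total.

The root thus knows $F_{\mathbf z}$ uniformly within $O(\epsilon)$. It minimizes this approximation over an $\epsilon$-net and broadcasts the result. Rescaling $\epsilon$ completes the proof. ∎

In particular, $SO(3)$ and its double cover have the different exponents $1$ and $3/4$, although they are locally isometric.

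Next, we obtain an obstruction that does not depend on the speed of convergence. Consider dynamics
$$\dot s_i=\Phi_i(z_i,s_i,s_j:j\sim i)$$
with outputs $x_i(z_i,s_i)\in\mathcal G$. We allow a constraint $\sum_i\Psi_i(z_i,s_i)=0$ imposed by initialization, such as the zero sum of the latent states in [1]. Assume that the states $s_i$ and the values of $\Psi_i$ lie in $[-L,L]^m$, where $L\ge N$. Assume also that $\Phi_i$ is $L$-Lipschitz in each neighbor's state. All norms here are maximum norms.

**Corollary 1** (Rest points). *Under the hypotheses of Theorem 2(b), consider such a system on a bridged graph. Suppose that, for all data in a ball of radius $r$:*

1. *there is a rest point satisfying the constraint;*
2. *$x_1$ is an $\epsilon$-RCM at every state where $|\sum_i\Psi_i|\le1/L$ and $|\Phi_i|\le1/L$ for all $i$.*

*Then $m\log L\ge c\,\epsilon^{-1/2}$.*

*Proof.* We use the cut-and-paste method familiar from proof labeling schemes [22]. Let Alice's side contain agent 1. Write $(u,v)$ for the data representing $(\mu_u^+,\mu_v^-)$ in Step 4. For each $u$, choose a rest point for $(u,u)$ that satisfies the constraint, and let $x^u$ be the output of agent 1. Record the following quantities:

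- the states at both ends of the bridge, to precision $L^{-2}$;
- the sum of the $\Psi_i$ on Alice's side, to precision $1/L$;
- the point $x^u$ to precision $c\epsilon$, and the value $F_{\mu_u^+}(x^u)$ to precision $\epsilon$.

There are at most $L^{Cm}$ possible records.

Suppose $u\ne v$ have the same record. Join Alice's half of the rest point for $u$ to Bob's half of the rest point for $v$. Condition 2 applies to the resulting state, so $x^u$ is an $\epsilon$-RCM of the data $(u,v)$. For $\mu=(\mu_u^++\mu_v^-)/2$, equation (13) gives
$$F_\mu(x^u)\le F_{\mu_0}(e)-20\epsilon+3\epsilon.$$
On the other hand, equality of the records gives
$$F_\mu(x^u)\ge F_{\mu_0}(x^v)-\epsilon\ge F_{\mu_0}(e)-\epsilon.$$
This is a contradiction, so $3^M\le L^{Cm}$. ∎

Beyond $r^*$, a limit-point guarantee like [1, Prop. 1] therefore cannot hold in this robust form with bounded state dimension and $L$ polynomial in $N$. The corollary does not cover systems that have incorrect but unstable rest points.

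### D. Proofs of the Lemmas

*Proof of Lemma 1.* Let $\rho$ be the half-sum of the positive roots, and let $A_\gamma=\sum_w\operatorname{sgn}(w)e^{iw\gamma}$, where $w$ runs over the Weyl group. Let $\omega$ run over the $n$ weights of the defining representation. These are the $e_j$ for $U(n)$, and the $\pm e_j$ for $SO(n)$, together with $0$ when $n$ is odd. Their Weyl invariance gives, on the maximal torus,
$$\operatorname{tr}g^k=\sum_\omega A_{\rho+k\omega}/A_\rho. \tag{14}$$
By Weyl's character and dimension formulas, each term is either zero or, up to sign, an irreducible character of dimension
$$\prod_{\beta>0}\frac{|\langle\rho+k\omega,\beta\rangle|}{\langle\rho,\beta\rangle}.$$
For $\omega\ne0$, exactly $p$ positive roots are not orthogonal to $\omega$. So each dimension is at most $C|k|^p$. Inserting (14) into (4), and summing $|k|^{2p}$ and $|k|^{p-2}$ over $1\le|k|\le K$, proves (a).

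The same dimension formula gives $d_l\asymp l^p$. The Lipschitz bound holds because this representation is contained in the $l$th tensor power of the defining one.

A term of (14) contributes to $\chi_l$ exactly when $w(\rho+k\omega)=\rho+le_1$ for some $w$. For large $l$, this forces $kw\omega=|k|e_1$ and $w\rho-\rho\in\mathbb Re_1$.

On $U(n)$, the Weyl group preserves the sum of the coordinates. Hence $w=1$ and $k=l$, which gives $\langle f,\chi_l\rangle=2(-1)^ll^{-2}$.

On $SO(n)$, the identity $|w\rho|=|\rho|$ leaves exactly one further possibility, $w\rho=\rho-(n-2)e_1$. For odd $n$, this $w$ flips the first coordinate. For even $n$, it flips the first and the last. Thus $\operatorname{sgn}(w)=(-1)^n$ and $|k|=l+n-2$. Both signs of $k$ contribute, so
$$\langle f,\chi_l\rangle=4(-1)^l\big(l^{-2}+(l+n-2)^{-2}\big).$$
This proves (b). ∎

*Proof of Lemma 2.* Let $Y$ be $6t$ times a standard Gaussian vector in $\mathfrak g$, and let $X$ be a shortest logarithm of $g$. By (1), for every $g$,
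$$\mathbb Ef(g\,\mathrm{Exp}Y)\le f(g)+Ct^2.$$

Suppose $\operatorname{gap}(g)\le t$. Replace an eigenangle $\theta$ of largest modulus by $\theta-2\pi\operatorname{sgn}\theta$; on $SO(n)$, do this in the corresponding rotation plane. We obtain another logarithm $X'$ with $|X'|^2\le|X|^2+8\pi t$ and $|X-X'|\ge2\pi$. Using the better of the two bounds (1),
$$f(g\,\mathrm{Exp}Y)\le f(g)+8\pi t+|Y|^2+\langle X+X',Y\rangle-|\langle X-X',Y\rangle|.$$
The absolute value has mean at least $12\pi t\sqrt{2/\pi}\ge(8\pi+1)t$. Therefore, for all $g$,
$$\mathbb Ef(g\,\mathrm{Exp}Y)\le f(g)+Ct^2-t\,\mathbf 1_{\{\operatorname{gap}(g)\le t\}}.$$
Put $g=z^{-1}x$ and integrate against $\mu$. The left side is at least $F_\mu^*$, which proves (6).

Next, $R_K(g)=4\sum_j\sum_{k>K}k^{-2}\cos\big(k(\pi-|\theta_j|)\big)$. The trivial estimate and Abel summation give
$$|R_K(g)|\le C\min\{K^{-1},K^{-2}/\operatorname{gap}(g)\}.$$
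Splitting dyadically according to the gap and using (6), we get
$$\int R_K(z^{-1}x)^2d\mu\le\frac C{K^2}\sum_{j\ge0}4^{-j}\Big(\frac{2^j}K+\frac{KE_\mu(x)}{2^j}\Big),$$
which is (7). ∎

*Proof of Lemma 3.* We halve a large sample repeatedly using Fact 2, as is done for kernel densities in [19]. Lemma 2 controls the remainder at each stage.

Let $\mathcal X$ be a net of mesh $K^{-p-3}$. For large $J$, choose $2^JN'$ points that approximate $F_\mu$ uniformly within $K^{-p-3}$.

Suppose the current list $\mathbf y$ has $2k$ points and $\max E_{\mathbf y}\le K^{-2}$. By (7),
$$\sum_iR_K(y_i^{-1}x)^2\le CkK^{-3}\qquad\text{for all }x.$$
Put $S=\sum_\lambda|a_\lambda|d_\lambda$. Using the real Frobenius inner product on lists of matrices, define
$$V(y)=S^{-1/2}\big(|a_\lambda|^{1/2}\Pi_\lambda(y)\big)_\lambda,\qquad V'(x)=S^{1/2}\big(\operatorname{sgn}(a_\lambda)|a_\lambda|^{1/2}\Pi_\lambda(x)\big)_\lambda.$$
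Then $|V|=1$, $|V'|=S$ and $P_K(y^{-1}x)=\langle V'(x),V(y)\rangle$.

Apply Fact 2 to the vectors $(V(y_i),e_i,1)/\sqrt3$, where the $e_i$ form the standard basis of $\mathbb R^{2k}$. As test vectors, use $(0,0,1)$ and
$$\big(V'(x),(R_K(y_i^{-1}x))_i,0\big),\qquad x\in\mathcal X.$$
The first test vector shows that changing $O(\sqrt{\log K})$ signs makes exactly $k$ of them positive. Keep the corresponding $k$ points. By the other test vectors and Lemma 1(a), the cost function changes on $\mathcal X$ by at most
$$C\sqrt{\log K}\,\big(k^{-1}K^{p-1}\log K+k^{-1/2}K^{-3/2}\big).$$

Sum this over $k=N',2N',4N',\dots$, and add $O(K^{-p-3})$ for the initial error and the passage from $\mathcal X$ to $\mathcal G$. The accumulated error at every stage is at most $CK^{-p-2}\log^{-3/2}K$. For large $K$, this is below $K^{-2}/4$. Hence the hypothesis $\max E_{\mathbf y}\le K^{-2}$ persists until $N'$ points remain. ∎

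*Proof of Lemma 4.* Near points of $H\setminus\{o\}$, the function $f$ is smooth, and its gradient along $H$ is tangent to $H$. Taylor's theorem proves the claim for $h$ outside any fixed neighborhood of $o$.

Since $o^2=e$, we can split $\mathfrak g=\mathfrak k\oplus\mathfrak p$ into the $+1$ and $-1$ eigenspaces of $\mathrm{Ad}_o$. The roots of $\mathfrak k$ are those with $\beta(\xi)$ even. By Step 1, each of them is either orthogonal or parallel to $\xi$. Consequently, $\mathfrak h$ is an ideal of $\mathfrak k$, and it commutes with its orthogonal complement $\mathfrak h'$ in $\mathfrak k$.

The map
$$\mathfrak p\times\mathfrak k\ni(W,Z)\mapsto\mathrm{Exp}(W)\,o\,\mathrm{Exp}(Z)\,\mathrm{Exp}(-W)$$
has left-trivialized differential $Z-2W$ at the origin. It therefore defines smooth coordinates near $o$. Write $Z=Z_1+Z_2\in\mathfrak h\oplus\mathfrak h'$.

We can conjugate $Z$ into $\mathfrak t$ within the connected centralizer of $o$. This preserves $|Z_1|$ and $|Z_2|$, and sends $Z_1$ into $\mathbb R\xi$. The only points of $\Lambda$ nearest to $\pi\xi$ are $0$ and $2\pi\xi$. As $f$ is invariant under conjugation, (3) gives
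$$f=(\pi-|Z_1|)^2+|Z_2|^2\quad\text{near }o. \tag{15}$$

Let $h\in H$ be near $o$, so that $Z_2(h)=0$. For $Y\in\mathfrak h'$, we have $Z_1(h\,\mathrm{Exp}Y)=Z_1(h)$. For $Y\in\mathfrak p$, conjugation by $o$ preserves $Z$ and sends $h\,\mathrm{Exp}Y$ to $h\,\mathrm{Exp}(-Y)$. Thus the differential of $Y\mapsto Z_1(h\,\mathrm{Exp}Y)$ at zero vanishes on $\mathfrak h'\oplus\mathfrak p=\mathfrak h^\perp$.

It follows that $Z_1(h\,\mathrm{Exp}Y)=Z_1(h)+O(|Y|^2)$, uniformly for $h$ near $o$. Substituting into (15) proves the claim. ∎

## V. Conclusions

On every compact connected Lie group with a bi-invariant metric, the convexity radius separates polylogarithmic from polynomial worst-case communication for RCM consensus on large networks. For arbitrary data on $SO(n)$, $n\ge3$, and $U(n)$, $n\ge2$, with their standard metrics, averaging group representations and sampling the remainder is optimal up to logarithmic factors. The protocol works because near-minimizers cannot have much data near their cut loci.

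Our bounds are for a fixed group and for the worst-case graph, and well-connected graphs may admit smaller costs. The critical radius $r=r^*$, the exact exponent on $SO(n)$ at intermediate radii, and the exponent on other groups such as $SU(n)$, $n\ge3$, remain open.
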